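# Learning to Reject with a Fixed Predictor: How Close Can a Surrogate Come to the Coverage Limit?

Claude

*Autonomous unpublished manuscript*

## Abstract

If a fixed predictor is correct on a fraction $b$ of its inputs, no rejector of precision $p$ has coverage above $b/p$. We ask how close surrogate minimization can come to this limit when a linear rejector attains it with margin $\gamma$. For the best convex surrogate and the best choice of $m$ features, the worst-case excess rejection loss is
$$m^{-\frac2\pi\arctan\sqrt\gamma+o(1)}.$$
The lower bound holds for every feature map and every convex loss, and a one-sided hinge loss attains it. For the exponential surrogate of Mohri, Andor, Choi and Collins, the exponent is at most $3\gamma$, even on separable data. For arbitrary statistical query algorithms, it is $O(\sqrt\gamma\log(1/\gamma))$ in terms of the number of queries.

## 1 Introduction

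A language model that sometimes gives wrong answers can be paired with a second model that decides which answers to withhold. This problem goes back to Chow (1970), and Cortes et al. (2016) proposed learning the rejector from a family of its own. Mohri et al. (2023) treated the case of a fixed predictor. They introduced a convex exponential surrogate and proved an $H$-consistency bound for it, in the sense of Awasthi et al. (2022). Mao et al. (2024) analyzed a wider family of two-stage surrogates.

Mohri et al. also measured their algorithm against a *theoretical limit*, the coverage of a rejector that never withholds a correct answer. In their experiments, the error rate is halved with coverage about 3% short of this limit. Their guarantee, however, concerns the family of all measurable functions. Suppose that a simple rejector attains the limit. How close to it can a model of a given size be guaranteed to come, and how much would a better surrogate help?

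Convex surrogates are known to be inconsistent for linear classifiers (Ben-David et al., 2012). The closest earlier lower bounds are those of Daniely et al. (2014), who considered arbitrary kernels and feature maps. They showed that kernel methods need complexity exponential in $1/\gamma$ to approximate the best margin error within a constant factor. Their benchmark may err on both labels, which a rejector at the limit does not.

One-sided benchmarks are the subject of *reliable learning* (Kalai et al., 2012). There, Chebyshev polynomials give upper bounds with a square root in the exponent (Kanade and Thaler, 2014), as they do for intersections of halfspaces (Klivans and Servedio, 2008). In the other direction, Klivans and Sherstov (2010) showed that two-sided pointwise approximation of disjunctions, whose margin is of order $1/n$, takes $2^{\Omega(\sqrt n)}$ features. These results suggest that $\log m$ must be of order $1/\sqrt\gamma$ at constant accuracy. They do not give the constant, or the rate at which the limit can be approached.

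We determine both. The fraction of the predictor's errors that can be hidden from every convex surrogate is, asymptotically,
$$\kappa(m,\gamma)=\operatorname{sech}^2\Big(\frac{\arctan\sqrt\gamma}{\pi}\,\log m\Big).$$
For example, suppose that a linear rejector removes half of the errors and no correct output. As $\gamma\to0$, the number of features at which convex surrogates become sure to remove a positive fraction of the errors is $\exp((2.76\ldots+o(1))/\sqrt\gamma)$.

Sections 2 and 3 define the problem and the methods considered. Section 4 gives the lower bound, and Section 5 a surrogate that attains it. Section 6 shows that the exponential surrogate does not. Section 7 treats non-convex methods. All proofs are in the appendix.

## 2 Learning problem

An input and the predictor's output on it are represented by a point $x$ in the unit ball $\mathcal X$ of $\mathbb R^d$. The annotation is $a=+1$ if the output is correct and $a=-1$ otherwise, and $b=\Pr[a=+1]$. A rejector $r\colon\mathcal X\to\mathbb R$ rejects when $r(x)\le0$. For a cost $c\in(0,1)$, the induced rejection loss is
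$$\ell(r,x,a)=\mathbb I_{a=-1}\mathbb I_{r(x)>0}+c\,\mathbb I_{r(x)\le0}.$$
We write $R_\ell(r)$ for its expectation, and likewise for other losses. Let
$$\mathrm{FR}(r)=\Pr[a=+1,\ r(x)\le0],\qquad \mathrm{FA}(r)=\Pr[a=-1,\ r(x)>0]$$
be the probabilities of false rejection and false acceptance. Then
$$R_\ell(r)=c(1-b)+c\,\mathrm{FR}(r)+(1-c)\,\mathrm{FA}(r).\tag{1}$$
A rejector of precision $p$ has coverage $(b-\mathrm{FR}(r))/p$, so it attains the limit $b/p$ exactly when $\mathrm{FR}(r)=0$. We call $\Pr[r(x)\le0\mid a=-1]$ its *catch rate*.

**Distribution model.** Fix $\gamma\in(0,1)$. For a unit vector $w$, let $r_w(x)=\langle w,x\rangle+\gamma$. A pair $(w,\mathcal D)$ is *admissible* if, under the distribution $\mathcal D$, correct outputs satisfy $\langle w,x\rangle\ge0$ almost surely. Thus $r_w$ attains the limit with margin $\gamma$. Nothing is assumed about wrong outputs.

## 3 Learning methods

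### 3.1 Convex surrogate minimization

A *family with $m$ features* is a linear space $\mathcal R$ of bounded measurable functions on $\mathcal X$ that contains the constants and has dimension at most $m$. The features are arbitrary, but are fixed before the distribution. A *convex surrogate* is a loss $\tilde\ell(r,x,a)=\tilde\ell_a(r(x))$ with $\tilde\ell_+,\tilde\ell_-\colon\mathbb R\to[0,\infty)$ convex. Let $R^*_{\tilde\ell,\mathcal R}=\inf_{r\in\mathcal R}R_{\tilde\ell}(r)$.

The excess rejection loss that can remain with unlimited data and optimization is
$$\mathrm{Gap}(\tilde\ell,\mathcal R)=\sup_{(w,\mathcal D)\text{ admissible}}\ \lim_{\eta\downarrow0}\ \sup\big\{R_\ell(r)-R_\ell(r_w): r\in\mathcal R,\ R_{\tilde\ell}(r)\le R^*_{\tilde\ell,\mathcal R}+\eta\big\}.$$
A distribution-free bound on $R_\ell(r)-R_\ell(r_w)$ in terms of the surrogate estimation error must contain an additive term of at least this size.

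### 3.2 Statistical query methods

A *$Q$-query algorithm* (Kearns, 1998) adaptively submits $Q$ functions $q(x,a)\in[-1,1]$, receives the expectation of each up to an additive error $1/Q$, and outputs any rejector. This models training with approximate population gradients, for any loss and any architecture, including those that learn their features.

## 4 Lower bound for convex surrogates

### 4.1 Preliminaries

Let $\delta\in(0,1)$ satisfy $(1+\delta)\gamma\le1$. Set $\sigma=\delta\gamma/4$, $\gamma'=\gamma+3\sigma$ and $\xi=\sigma/(128m^4)$, and assume
$$d\ge1+8\sigma^{-2}\log(4m/\sigma).\tag{2}$$
Let $n=d-1$. We identify $z\in\{\pm1\}^n$ with the unit vector $x(z)=(\sqrt\sigma,\sqrt{(1-\sigma)/n}\;z)$, so that
$$\langle x(u),x(z)\rangle=\sigma+(1-\sigma)\langle u,z\rangle/n.$$
The benchmark will be $w=x(u)$ for some $u$. Define
$$A_u=\{z:\langle x(u),x(z)\rangle\ge0\},\qquad B_u=\{z:\langle x(u),x(z)\rangle\le-\gamma\}.$$

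For $\rho\in[-1,1]$, let $N_\rho(u)$ be the law of $z$ with independent coordinates and $\mathbb E[u_iz_i]=\rho$. By Hoeffding's inequality, $|\langle u,z\rangle/n-\rho|\le\sigma$ except with probability $2e^{-n\sigma^2/2}\le\xi$. Hence
$$N_\rho(u)(A_u)\ge1-\xi\ \text{ if }\rho\ge0,\qquad N_\rho(u)(B_u)\ge1-\xi\ \text{ if }\rho\le-\gamma'.\tag{3}$$

Fix a family $\mathcal R$ with $m$ features and restrict it to the cube. We use the theorem of Kiefer and Wolfowitz (1960), in the form of Lattimore and Szepesvári (2020, Theorem 21.1). It gives a probability measure $\mu$ on at most $m^2$ points of the cube and a basis $\Phi=(\Phi_1,\Phi_2,\dots)$ of the restricted space, orthonormal in $L_2(\mu)$, with $\|\Phi(z)\|^2\le m$ for every $z$.

Call $u$ *good* if $A_u$ contains the support of $\mu$. By (3) with $\rho=0$, the symmetry between $u$ and $z$, and a union bound, a uniform $u$ is good with probability at least $1-m^2\xi$.

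### 4.2 Reduction to one variable

The first lemma replaces arbitrary features by a single bounded polynomial. The plan of normalizing the features and then averaging over the hidden direction is due to Daniely et al. (2014).

**Lemma 1.** *For each $u\in\{\pm1\}^n$, let $F_u\in\mathcal R$ satisfy $\mathbb E_\mu[F_u^2]\le M^2$. Then $|F_u|\le M\sqrt m$ on the cube. Moreover, for uniform $u$,*
$$f(\rho)=\mathbb E_u\,\mathbb E_{z\sim N_\rho(u)}[F_u(z)]$$
*is a real polynomial with $|f|\le M\sqrt m$ on the closed complex unit disk.*

The second bounds how quickly such a polynomial can grow to the left of $[0,1]$. Its proof adapts the zero-counting method of Duffin and Schaeffer (1937).

**Lemma 2.** *Let $L>0$, and let $f$ be a real polynomial with $|f|\le1$ on $[0,1]$ and $|f|\le\sinh(\pi L/4)$ on the closed unit disk. Then $f(-s)\le\cosh(L\arctan\sqrt s)$ for all $s\in[0,1]$.*

### 4.3 Bound

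**Theorem 3.** *Assume (2), and let $\underline\kappa=\kappa(6m,(1+\delta)\gamma)$. For every family $\mathcal R$ with $m$ features and every $b\in(0,1)$, there is an admissible pair $(w,\mathcal D)$ such that $r_w$ has catch rate $\underline\kappa$ and*
$$\mathbb E[r(x)\mid a=+1]=\mathbb E[r(x)\mid a=-1]\quad\text{for all }r\in\mathcal R.\tag{4}$$
*Consequently, every convex surrogate satisfies $\mathrm{Gap}(\tilde\ell,\mathcal R)\ge c(1-c)\underline\kappa$.*

One distribution defeats all convex surrogates at once, because (4) implies that no member of $\mathcal R$ has smaller surrogate risk than the constants. For a strictly convex surrogate, such as the exponential or the cross-entropy loss, every minimizer is almost surely constant. Fitting a threshold afterwards therefore does not help.

The main obstacle in the proof is that scores may be arbitrarily large on the rejected side. The offset $\sigma$ removes it. For most $u$, the offset puts the whole support of $\mu$ on the accepted side, and a bound on that side then controls the function everywhere.

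## 5 An optimal surrogate rejection loss

For $0<\tau\le1-c$, define
$$\ell_\tau(r,x,a)=\mathbb I_{a=-1}\,(1+r(x))_++\mathbb I_{a=+1}\,\tau^{-1}\big(1-r(x)/\tau\big)_+.$$
This is a penalized form of the linear program of Kanade and Thaler (2014). Our features are a random projection of the kernel embedding of Shalev-Shwartz et al. (2011). The exact exponent comes from the choice of comparison function, $\cos(L\operatorname{artanh}\sqrt t)$, which is essentially extremal in Lemma 2.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $m\ge2$ and $\delta\in(0,1)$ satisfy $m':=\delta^6m/(Cd\log m)\ge1$, and set $\overline\kappa=(1+\delta)\,\kappa(m',(1-\delta)\gamma)$. There is a family $\mathcal R$ with $m$ features such that, for every admissible pair and every $r\in\mathcal R$,*
$$\mathrm{FA}(r)-\mathrm{FA}(r_w)+\frac{\mathrm{FR}(r)}\tau\le R_{\ell_\tau}(r)-R^*_{\ell_\tau,\mathcal R}+(1-b)(\overline\kappa+\tau).\tag{5}$$
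*In particular, $\mathrm{Gap}(\ell_\tau,\mathcal R)\le(1-c)(\overline\kappa+\tau)$.*

Thus a minimizer has $\mathrm{FR}=O(\tau)$, and its catch rate is at most $\overline\kappa+\tau$ below that of $r_w$. Theorem 3 shows that a loss of $\underline\kappa$ in catch rate cannot be avoided. The two quantities agree in both natural limits.

**Corollary 5.**

*(i) Fix $\gamma$ and $c$. Let $m\to\infty$ with $d/\log m\to\infty$ and $d=m^{o(1)}$. Over all convex surrogates and all families with $m$ features,*
$$\inf_{\tilde\ell,\mathcal R}\mathrm{Gap}(\tilde\ell,\mathcal R)=m^{-\frac2\pi\arctan\sqrt\gamma+o(1)}.$$

*(ii) Fix $t>0$. Let $m=\lceil e^{t/\sqrt\gamma}\rceil$ and $\gamma^{-3}\le d\le e^{o(1/\sqrt\gamma)}$. As $\gamma\to0$ and then $\delta\to0$, both $\underline\kappa$ and $\overline\kappa$ tend to $\operatorname{sech}^2(t/\pi)$.*

The threshold quoted in the introduction is the solution $t=\pi\log(1+\sqrt2)$ of $\operatorname{sech}^2(t/\pi)=1/2$.

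## 6 The exponential surrogate

The surrogate of Mohri et al. (2023), with their condition on $\alpha,\beta>0$, is
$$\ell_1(r,x,a)=e^{\frac\alpha2(r(x)-a)}+c\,e^{-\beta r(x)},\qquad \frac{2\beta c}\alpha=ce^{\alpha/2}+(1-c)e^{-\alpha/2}.\tag{6}$$
Its second term penalizes a very negative score even when the output is wrong. The comparison function of Theorem 4 relies on exactly such scores. Penalizing them changes the order of the exponent.

**Theorem 6.** *Fix $\alpha,\beta,c$ satisfying (6). There is $c_0=c_0(\alpha,c)>0$ such that, if $\gamma\le1/2$ and (2) holds with $\delta=1/5$, every family $\mathcal R$ with $m$ features has*
$$\mathrm{Gap}(\ell_1,\mathcal R)\ge c_0\,m^{-3\gamma}.$$
*This holds even for distributions with $\mathrm{FR}(r_w)=\mathrm{FA}(r_w)=0$.*

To reach a small gap $\epsilon$ at its built-in threshold $0$, the exponential surrogate therefore needs at least $(c_0/\epsilon)^{1/(3\gamma)}$ features. For small $\gamma$, the best convex surrogate needs about $(1/\epsilon)^{\pi/(2\sqrt\gamma)}$.

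## 7 Non-convex methods

Theorem 3 leaves open that learned features or a non-convex loss could do far better. In the statistical query model, they gain at most a logarithmic factor in the exponent.

**Theorem 7.** *There are absolute constants $\gamma_0,C>0$ such that the following holds for all $\gamma\le\gamma_0$, $c\in(0,1)$, $Q\ge Q_0(\gamma,c)$ and $d\ge C\gamma^{-1/2}\log Q$. For every $Q$-query algorithm, there are an admissible pair and valid query answers for which, with probability at least $1/2$, its output $r$ satisfies*
$$R_\ell(r)-R_\ell(r_w)\ge Q^{-C\sqrt\gamma\log(1/\gamma)}.$$

The construction expresses a linear equation as a halfspace in quadratic features, as in the lower bounds of Klivans and Sherstov (2007) and Tiegel (2024) for intersections of halfspaces. We combine many copies through a linear code, so that the hardness grows while the margin stays fixed. The lower bound of Diakonikolas et al. (2024) for reliable learning concerns Gaussian inputs, with no margin assumption.

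## 8 Conclusion

We measured how closely a learned rejector can match a linear rejector at the coverage limit. We obtained: (1) the exact exponent for convex surrogates over fixed features, and the exact limiting loss in catch rate; (2) a surrogate attaining both; (3) a proof that the exponent of the exponential surrogate is quadratically smaller; (4) a lower bound for all statistical query algorithms.

We do not know whether the factor $\log(1/\gamma)$ in Theorem 7 can be removed, or whether Theorem 6 survives refitting the threshold. All of these bounds are worst-case, and are compatible with good performance on a particular task.

## Appendix A Lower bound proof

### A.1 Proof of Lemma 1

On the cube, write $F_u=\langle v(u),\Phi\rangle$. Orthonormality gives $\|v(u)\|\le M$, so $|F_u|\le M\sqrt m$. Expanding $v$ and $\Phi$ in the Fourier basis of the cube gives
$$f(\rho)=\sum_{S\subseteq[n]}\rho^{|S|}\langle\hat v(S),\hat\Phi(S)\rangle.$$
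For complex $|\rho|\le1$, Cauchy–Schwarz and Parseval yield $|f(\rho)|^2\le\mathbb E\|v\|^2\,\mathbb E\|\Phi\|^2\le M^2m$, where both expectations are uniform. ∎

### A.2 Proof of Lemma 2

The function $\tanh$ maps the strip $|\operatorname{Im}\zeta|\le\pi/4$ into the closed unit disk. For $\eta>0$, let
$$\varphi(\zeta)=e^{-\eta(1+\zeta^2)}f(\tanh^2\zeta).$$
On the strip, the first factor has modulus less than $1$ and tends to $0$ as $|\operatorname{Re}\zeta|\to\infty$.

Consider the rectangle $|\operatorname{Re}\zeta|\le N\pi/L$, $|\operatorname{Im}\zeta|\le\pi/4$, for a large integer $N$. On its horizontal sides, $|\cos L\zeta|\ge\sinh(\pi L/4)>|\varphi(\zeta)|$. On its vertical sides, $|\cos L\zeta|\ge1>|\varphi(\zeta)|$. By Rouché's theorem, $\cos L\zeta-\varphi(\zeta)$ has exactly $2N$ zeros in the rectangle.

On the real axis, $\varphi$ is real and $|\varphi|<1$. The difference therefore alternates in sign at the $2N+1$ points $j\pi/L$ with $|j|\le N$. Hence all $2N$ zeros are real.

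On the segment $\zeta=iy$, $0\le y\le\pi/4$, the difference is real and is positive at $y=0$. It has no zero there, so it stays positive:
$$e^{-\eta(1-y^2)}f(-\tan^2y)<\cosh Ly.$$
Take $y=\arctan\sqrt s$ and let $\eta\to0$. ∎

### A.3 Proof of Theorem 3

Let $L=\frac2\pi\log(6m)$, so that $\sinh(\pi L/4)\ge\sqrt m$. Put $H(s)=\cosh(L\arctan\sqrt s)$ and $T=H(\gamma+4\sigma)$. Then $\underline\kappa=2/(1+T)$. For $s\in(0,1]$,
$$H'(s)\ge\frac{L^2\arctan\sqrt s}{2\sqrt s\,(1+s)}\ge\frac{\pi L^2}{16}\ge\frac15,$$
and therefore
$$T-H(\gamma')\ge\sigma/5.\tag{7}$$

We claim that, for some $u$, the compact convex sets
$$\operatorname{conv}\Phi(A_u)\qquad\text{and}\qquad\underline\kappa\operatorname{conv}\Phi(B_u)+(1-\underline\kappa)\operatorname{conv}\Phi(A_u)$$
intersect. Suppose not. For each $u$, strict separation gives $F\in\mathcal R$ with
$$\underline\kappa\min_{B_u}F+(1-\underline\kappa)\min_{A_u}F>\max_{A_u}F.$$
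Subtract a constant so that $\max_{A_u}F=-\min_{A_u}F=h\ge0$. The inequality becomes $\min_{B_u}F>Th$. After rescaling, we obtain $F_u\in\mathcal R$ with $|F_u|\le1$ on $A_u$ and $F_u\ge T$ on $B_u$. Keep this function if $u$ is good, and set $F_u=0$ otherwise.

Now $\mathbb E_\mu[F_u^2]\le1$ for every $u$, so Lemma 1 applies with $M=1$. Since a good $u$ exists and $B_u$ is nonempty, it also gives $T\le\sqrt m$. By (3),
$$|f|\le1+\xi\sqrt m\ \text{ on }[0,1],\qquad f(-\gamma')\ge T-2\xi\sqrt m-m^2\xi\sqrt m.$$
Lemma 2, applied to $f/(1+\xi\sqrt m)$, gives
$$f(-\gamma')\le(1+\xi\sqrt m)H(\gamma')\le H(\gamma')+\xi m.$$
Together these imply $T-H(\gamma')\le4m^3\xi\le\sigma/32$, which contradicts (7). The claim follows.

A common point of the two sets provides distributions $P,P'$ on $A_u$ and $P''$ on $B_u$ such that $\Phi$ has the same mean under $P$ and under $\underline\kappa P''+(1-\underline\kappa)P'$. Use the first as the law of correct outputs and the second as the law of wrong outputs, and take $w=x(u)$. This pair is admissible, $r_w$ has catch rate $\underline\kappa$, and (4) holds.

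For $r\in\mathcal R$, let $\bar r$ be the common mean in (4). Jensen's inequality gives
$$R_{\tilde\ell}(r)\ge b\,\tilde\ell_+(\bar r)+(1-b)\,\tilde\ell_-(\bar r),$$
so constants approach $R^*_{\tilde\ell,\mathcal R}$. If $\tilde\ell_\pm$ are strictly convex, equality forces $r=\bar r$ almost surely.

Finally, take $b=1-c$. Every constant rejector then has rejection loss $c$, whereas $R_\ell(r_w)=c-c(1-c)\underline\kappa$ by (1). ∎

## Appendix B Upper bound proof

### B.1 Proof of Theorem 4

**Comparison function.** Let $M=\sqrt{m'}$, $L=\frac2\pi\log m'$ and $\nu=1-\delta$. On the open unit disk, $\operatorname{artanh}$ is odd and its imaginary part lies in $(-\pi/4,\pi/4)$. Hence
$$g(t)=\cos(L\operatorname{artanh}\sqrt t)=\sum_{j\ge0}g_jt^j$$
is analytic there, has real coefficients, and satisfies $|g|\le\cosh(\pi L/4)\le M$. Cauchy's estimate gives $|g_j|\le M$. Also $|g|\le1$ on $[0,1)$, and $g(-s)=\cosh(L\arctan\sqrt s)$ is nondecreasing in $s\in[0,1)$.

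**Features.** The vectors
$$\Psi(x)=\sqrt\delta\,\big(\nu^{j/2}x^{\otimes j}\big)_{j\ge0},\qquad\Theta(w)=\sqrt\delta\,\big(\tfrac{g_j}M\nu^{j/2}w^{\otimes j}\big)_{j\ge0}$$
have norm at most $1$, and $g(\nu\langle w,x\rangle)=\frac M\delta\langle\Theta(w),\Psi(x)\rangle$. Take a $(1/m)$-net of $\mathcal X$ with at most $(3m)^d$ points, and let $\bar x$ denote a nearest net point to $x$.

We use the Johnson–Lindenstrauss lemma in the following form. For $N\ge2$ vectors of norm at most $1$ and $k$ at least a large constant times $\log N$, some linear map into $\mathbb R^k$ preserves all their inner products up to $O(\sqrt{\log N/k})$. Apply it with $k=m-1$ to the images of the net under $\Psi$ and $\Theta$. The condition on $k$ follows from $m'\ge1$. Call the resulting map $J$, and let $\mathcal R$ be spanned by $1$ and the coordinates of $x\mapsto J\Psi(\bar x)$.

For a unit vector $w$, the function $\tilde g(x)=\frac M\delta\langle J\Theta(\bar w),J\Psi(\bar x)\rangle$ belongs to $\mathcal R$. The map $t\mapsto g(\nu t)$ is $M/\delta^2$-Lipschitz on $[-1,1]$. Thus, if $C$ is large enough, every $x\in\mathcal X$ satisfies
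$$|\tilde g(x)-g(\nu\langle w,x\rangle)|\le\frac{2M}{m\delta^2}+O\Big(\frac M\delta\sqrt{\frac{d\log m}m}\Big)\le\delta.$$
Set $F=(\tilde g+1+\delta)/(1+g(-\nu\gamma))\in\mathcal R$. Then:

- $F\ge0$ on $\mathcal X$;
- $F\ge1$ where $\langle w,x\rangle\le-\gamma$;
- $F\le2(1+\delta)/(1+g(-\nu\gamma))=\overline\kappa$ where $\langle w,x\rangle\ge0$.

**Risk bound.** Consider $r_0=\tau+\overline\kappa-F\in\mathcal R$. On correct outputs $r_0\ge\tau$, so its surrogate loss is zero. On wrong outputs its surrogate loss is at most $\tau+\overline\kappa+\mathbb I_{r_w(x)>0}$. Hence
$$R^*_{\ell_\tau,\mathcal R}\le\mathrm{FA}(r_w)+(1-b)(\overline\kappa+\tau).$$
Every $r$ satisfies $\mathrm{FA}(r)+\mathrm{FR}(r)/\tau\le R_{\ell_\tau}(r)$, and (5) follows. For the bound on the gap, multiply (5) by $1-c$ and use (1) with $(1-c)/\tau\ge c$. ∎

### B.2 Proof of Corollary 5

(i) With $\theta=\frac2\pi\arctan\sqrt\gamma$, we have $m^{-\theta}\le\kappa(m,\gamma)\le4m^{-\theta}$. For each small fixed $\delta$, both theorems apply once $m$ is large, and $m'=m^{1-o(1)}$. Take $\tau=1/m$, let $m\to\infty$, and then let $\delta\to0$.

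(ii) For fixed $\delta$, the right side of (2) is $O(\gamma^{-5/2})$, and $\log m'\sim\log(6m)\sim t/\sqrt\gamma$. Hence
$$\underline\kappa\to\operatorname{sech}^2\big(\sqrt{1+\delta}\,t/\pi\big),\qquad\overline\kappa\to(1+\delta)\operatorname{sech}^2\big(\sqrt{1-\delta}\,t/\pi\big).$$
Let $\delta\to0$. ∎

## Appendix C Proof of Theorem 6

**Constants.** Let $\psi_\pm(s)=e^{\frac\alpha2(s\mp1)}+ce^{-\beta s}$ be the two branches of $\ell_1$. Their second derivatives are at least $2\varrho$ on $\mathbb R$, for some $\varrho>0$. By (6), $\psi_+'(0)<0$, so $\psi_+$ has its minimizer at some $s_0>0$. Since $\psi_-'>\psi_+'$, the number $K=\psi_-'(s_0)/\varrho$ is positive. Put
$$\lambda=\min\{1/4,\ s_0^2/(20K^2)\},\qquad\epsilon=\lambda^5m^{-3\gamma}.$$
We use the notation of Section 4.1. Here $\gamma'=1.15\gamma$.

**An inequality for polynomials.** Remove the slits $[0,1)$ and $(-1,-2\gamma'/(1+\gamma'^2)]$ from the unit disk, and consider harmonic measure at $-\gamma'$. The map $t\mapsto(t+\gamma')/(1+\gamma't)$ sends this point to $0$ and the slits to $\pm[\gamma',1)$. The two slits therefore have equal measure.

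Squaring and applying another disk automorphism leads to the disk slit along $[0,1)$, with base point $-\gamma'^2$. In that domain, the harmonic measure of the circle at $t$ is $\frac4\pi|\operatorname{Im}\operatorname{artanh}\sqrt t|$. Thus the circle has measure $h=\frac4\pi\arctan\gamma'$ in the original domain, and $2h\le3\gamma$.

Let $\omega_+$ and $\omega_-$ be the harmonic measures on the right and left slits, normalized to be probabilities. For every polynomial $f$, subharmonicity of $\log|f|$ and Jensen's inequality give
$$|f(-\gamma')|\le\Big(\int|f|\,d\omega_+\int|f|\,d\omega_-\Big)^{(1-h)/2}\max_{|t|=1}|f(t)|^h.\tag{8}$$

**The distributions.** Let $N'_\rho(u)$ be $N_\rho(u)$ conditioned on $A_u$ if $\rho\ge0$, and on $B_u$ if $\rho\le-\gamma'$. Write $\mathbb E_+$, $\mathbb E_0$ and $\mathbb E_-$ for expectation over $z\sim N'_\rho(u)$ with $\rho\sim\omega_+$, $\rho=-\gamma'$ and $\rho\sim\omega_-$ respectively. For good $u$, define $\mathcal D_u$ as the following mixture.

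| Law of $z$ | Label | Weight |
|---|---|---|
| $\mu$ | $+1$ | $(1-\epsilon-\epsilon\lambda)/2$ |
| that of $\mathbb E_+$ | $+1$ | $(1-\epsilon-\epsilon\lambda)/2$ |
| that of $\mathbb E_0$ | $-1$ | $\epsilon$ |
| that of $\mathbb E_-$ | $-1$ | $\epsilon\lambda$ |

With $w=x(u)$, the pair is admissible and $\mathrm{FR}(r_w)=\mathrm{FA}(r_w)=0$.

**The minimizers.** Because of the component $\mu$, the surrogate risk is strongly convex in the coefficients of $\Phi$. It therefore has a minimizer, which we write as $s_0+F_u$. Set $F_u=0$ if $u$ is not good. Comparing the minimizer with the constant $s_0$ and using strong convexity of $\psi_\pm$, we obtain
$$\tfrac14\mathbb E_\mu F_u^2+\tfrac14\mathbb E_+F_u^2+\epsilon\,\mathbb E_0[F_u^2+KF_u]+\epsilon\lambda\,\mathbb E_-[F_u^2+KF_u]\le0.\tag{9}$$
Since $s^2+Ks\ge(s^2-K^2)/2$, this implies
$$\mathbb E_\mu F_u^2\le4K^2\epsilon,\qquad\mathbb E_+F_u^2\le4K^2\epsilon,\qquad\mathbb E_-F_u^2\le2K^2/\lambda.$$

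By Lemma 1, both $F_u$ on the cube and $f$ on the disk are bounded by $2K\sqrt{\epsilon m}$. By (3), replacing $N'_\rho$ with $N_\rho$ changes the mean of $F_u$ or $|F_u|$ by at most $4\xi K\sqrt{\epsilon m}\le K\sqrt\epsilon$. Hence $\int|f|\,d\omega_+\le3K\sqrt\epsilon$ and $\int|f|\,d\omega_-\le3K/\sqrt\lambda$. Inequality (8) now gives
$$|f(-\gamma')|\le3K(\epsilon/\lambda)^{1/4}m^{h/2}\le3K\lambda.$$

Inequality (9) also gives $\mathbb E_0F_u^2\le-K\,\mathbb E_0F_u+\lambda K^2/4$. Averaging over $u$,
$$\mathbb E_u\mathbb E_0F_u^2\le K(3K\lambda+K\sqrt\epsilon)+\lambda K^2/4\le5K^2\lambda.$$
At least half of all $u$ are good, so some good $u$ has $\mathbb E_0F_u^2\le10K^2\lambda\le s_0^2/2$. By Markov's inequality, $s_0+F_u$ accepts at least half of the third component of $\mathcal D_u$. By (1), its excess rejection loss is at least $(1-c)\epsilon/2$. The theorem follows with $c_0=(1-c)\lambda^5/2$. ∎

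## Appendix D Proof of Theorem 7

Let $k$ be the largest multiple of $6$ with $5k^2\gamma\le1$. Choose $\gamma_0$ so small that $k\ge66$ and $100\log(2k)/k\le1/2$. Let $s$ be the least even integer with $ks\ge200\log Q$. Vectors $u,z\in\{\pm1\}^{ks}$ are split into $s$ blocks of length $k$. Let $y(u,z)\in\mathbb F_3^s$ list the Hamming distances between corresponding blocks, modulo $3$.

**Labels.** The set $W\subseteq\mathbb F_3^s$ of vectors of weight at most $s/10$ has at most $e^{0.4s}$ elements, by the entropy bound. Since $e^{0.4s}<3^{s/2}$, a union bound over a random matrix gives $\Lambda\in\mathbb F_3^{(s/2)\times s}$ such that every nontrivial combination of its rows has weight above $s/10$.

The set $Y=\mathbb F_3^{s/2}\setminus\Lambda W$ has density at least $1-e^{0.4s}3^{-s/2}$, which is at least $1-c$ for large $Q$. Let $\phi$ be the multiple of $\mathbb I_Y$ with mean $1-c$, so that $0\le\phi\le1$. Under $\mathcal D_u$, the vector $z$ is uniform and $a=+1$ with probability $\eta_u(z)=\phi(\Lambda y(u,z))$. Under $\mathcal D_0$, this probability is $1-c$ for every $z$.

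**Admissibility.** Let $e(z)=(z_l\otimes z_l)_{l\le s}/(k\sqrt s)$, which is a unit vector. Set
$$x=\tfrac1{\sqrt2}\big(1,e(z)\big),\qquad w=\big(-\sqrt2\gamma,\ \sqrt{1-2\gamma^2}\,e(u)\big).$$
The dimension is $1+sk^2=O(\gamma^{-1/2}\log Q)$, and
$$r_w(x)=\sqrt{\frac{1-2\gamma^2}2}\cdot\frac1{sk^2}\sum_{l\le s}\langle u_l,z_l\rangle^2.$$
If $a=+1$, then $y(u,z)\notin W$. Since $3$ divides $k/2$, more than $s/10$ blocks are then at a distance other than $k/2$, and each of them has $\langle u_l,z_l\rangle^2\ge4$. Thus $r_w(x)\ge1/(5k^2)\ge\gamma$, and the pair is admissible.

The rejector $r_w$ rejects exactly when all $s$ inner products vanish. This has probability
$$\Big(2^{-k}\binom k{k/2}\Big)^s\ge(2k)^{-s/2}.$$

**Queries.** The Fourier expansion of $\phi$ writes the kernel $\eta_u(z)-(1-c)$ as a combination of the kernels $\exp(\frac{2\pi i}3v^\top\Lambda y(u,z))$ with $v\ne0$. By Parseval and Cauchy–Schwarz, the coefficients have total modulus at most $3^{s/4}$.

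Each of these kernels is a tensor product of $ks$ kernels on $\{\pm1\}^2$, equal to $1$ on the diagonal and to $e^{2\pi ij/3}$ off it. As an operator on $L_2$ of the uniform measure, such a factor has norm $1$ if $j=0$ and $\sqrt3/2$ otherwise. More than $ks/10$ factors have $j\ne0$. The kernel $\eta_u(z)-(1-c)$ therefore has operator norm at most
$$3^{s/4}(\sqrt3/2)^{ks/10}\le e^{-ks/100}\le Q^{-2}.$$
For a query $q$,
$$\mathbb E_{\mathcal D_u}q-\mathbb E_{\mathcal D_0}q=\mathbb E_z\big[(\eta_u(z)-(1-c))\,(q(x,+1)-q(x,-1))\big].$$
This has $L_2$ norm at most $2Q^{-2}$ as a function of $u$. Its absolute value thus exceeds $1/Q$ for at most a fraction $4Q^{-2}$ of all $u$.

**The output.** Fix the algorithm's randomness, answer its queries according to $\mathcal D_0$, and let $r$ be its output. Add the two queries $\ell(r,\cdot,\cdot)$ and $\mathbb I_{a=-1}$. For all but a fraction $4(Q+2)Q^{-2}\le1/2$ of the vectors $u$, every answer is also valid for $\mathcal D_u$.

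Under $\mathcal D_0$, every rejector has loss $c$, and $\Pr[a=-1]=c$. For the remaining $u$, under $\mathcal D_u$ we therefore have
$$R_\ell(r)\ge c-\frac1Q,\qquad R_\ell(r_w)\le c+\frac1Q-(1-c)(2k)^{-s/2}.$$
Since $s/2\le1+100\log Q/k$, for large $Q$ the difference is at least
$$\frac{1-c}{2k}\,Q^{-100\log(2k)/k}-\frac2Q\ \ge\ Q^{-101\log(2k)/k}.$$
Averaging over the algorithm's randomness gives one $u$ for which this holds with probability at least $1/2$. The oracle returns the $\mathcal D_0$ answer whenever it is valid, and the exact answer otherwise. As $k=\Theta(\gamma^{-1/2})$, the theorem follows. ∎
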